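# The convergence rate per transmitted scalar of Newton-Raphson consensus and of other functions of averages

Claude

*Autonomous unpublished manuscript*

***Abstract*— On scalar quadratic costs, Newton-Raphson consensus runs two average consensus processes, while its gradient variant runs one and slows down when the curvatures differ. We ask how many averages the task really costs. We consider anonymous, synchronous agents and a static symmetric consensus matrix of which only a bound on the essential spectral radius is known. Transmitted scalars are counted to leading order as the error tends to zero, at fixed network size. We show that the minimizer of a sum of strongly convex costs on $\mathbb R^d$ with bounded Lipschitz Hessians costs no more than $d$ Chebyshev-accelerated averages, whatever the curvatures. This is optimal among smooth protocols whose sensitivity to the data grows subexponentially. In the same class, a smooth scalar function of several averages costs exactly $1+\kappa/2$ averages, provided it has no critical points and its level sets have a constant number $\kappa$ of nonzero principal curvatures. Thus the ratio of two positive averages costs one average, their product costs $3/2$, and the minimum value of a sum of strongly convex quadratics costs $1+d/2$.**

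***Index Terms*— distributed optimization, consensus algorithms, Newton-Raphson methods, rate of convergence, communication complexity**

## I. Introduction

Averaging is the basic operation of computation over networks, yet the quantity of interest is seldom an average. The minimizer of $\sum_i\frac12a_i(x-b_i)^2$, for instance, is the ratio of the averages of $a_ib_i$ and of $a_i$.

Zanella, Varagnolo, Cenedese, Pillonetto and Schenato [1] compare two ways of computing this ratio. Newton-Raphson consensus (see also [2]) transmits two scalars per step, and its rate does not depend on the $a_i$. Its gradient variant transmits one, at a rate that depends on the $a_i$. They describe this as a trade-off between communication load and speed. In this paper we ask whether the trade-off is necessary: *does a ratio of two averages cost two averages?* Asymptotically it costs one. The reason is that its level sets are flat: for the protocols defined below, each curved direction of a level set costs an additional half of an average.

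Earlier contributions fall into three groups: methods with several consensus variables, methods whose rate depends on the curvatures, and lower bounds.

The first group includes push-sum [3] and consensus-based least squares [4], which average numerator and denominator separately. On $\mathbb R^d$ this takes $d(d+3)/2$ averages. Recent decentralized Newton methods, e.g., [5], [6], exchange iterates, gradients and Hessian information.

The second group includes single-variable protocols for weighted averages [7], [8] and first-order optimization methods. The optimal communication complexity of the latter, in high dimension, contains the square root of the condition number [9]. Exact rates of gradient tracking are given in [10], and a method with scalar messages in [11].

In the third group, Abelson [12] and Luo and Tsitsiklis [13] bound the number of real messages needed for exact two-party computation through ranks of mixed Hessians. Bordered versions appear in mechanism design [14]. Olshevsky and Tsitsiklis [15] bound the speed of smooth averaging algorithms by linearizing at consensus. We borrow from these works the idea of differentiating a protocol. To our knowledge, no previous result determines the optimal rate per transmitted scalar for a nonlinear function of several averages, or reaches the rate of a single average for the ratio with arbitrary unknown weights.

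Our results are the following: a) a modified Newton-Raphson consensus that costs $d$ averages, also for non-quadratic costs (Theorem 2); b) a lower bound for regular protocols with arbitrary memory and nonlinear local computations (Theorem 4); c) a matching protocol for scalar functions of constant curvature rank (Theorem 7). All are asymptotic and concern static symmetric networks.

Several ingredients are classical: Chebyshev acceleration [9], the freezing of Hessians (see [16]), and the description of a hypersurface with degenerate Gauss map as an envelope of hyperplanes [17]. The principle that some auxiliary quantities are needed only to square-root accuracy is familiar in statistics as Neyman orthogonality [18].

## II. Problem formulation and notation

Fix $\sigma\in(0,1)$ and let $J:=\frac1N\mathbb 1\mathbb 1^T$. Let $\mathcal P_N$ be the set of symmetric stochastic $N\times N$ matrices $P$ with $\|P-J\|\le\sigma$. We set
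$$L:=I-P,\qquad r:=\frac{\sigma}{1+\sqrt{1-\sigma^2}} .$$

Agent $i$ holds data $\theta_i\in K$, where $K\subset\mathbb R^m$ is compact, convex and has nonempty interior. Every agent must estimate $F(\bar\theta)$, where $\bar\theta:=\frac1N\sum_i\theta_i$. The map $F:\Omega\to\mathbb R^d$ is smooth ($C^\infty$) on an open convex set $\Omega\supset K$, and $DF$ has rank $d$ everywhere.

In one *round* each agent transmits one scalar $s_i(t)$ and receives $(P\boldsymbol s(t))_i$, or equivalently $u_i(t):=(L\boldsymbol s(t))_i$. A *protocol* with $n$ rounds consists of smooth maps $f_1,\dots,f_n,\varphi$, common to all agents, which define the messages and the outputs:
$$s_i(t)=f_t\big(\theta_i,u_i(1),\dots,u_i(t-1)\big),\qquad x_i=\varphi\big(\theta_i,u_i(1),\dots,u_i(n)\big).$$

A *scheme* is a sequence of protocols, one for each $n$. It may depend on $F$, $K$ and $\sigma$, but not on $N$ or $P$. Its *rate* is
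$$\rho:=\sup_N\ \limsup_{n\to\infty}\Big(\sup_{P\in\mathcal P_N,\ \boldsymbol\theta\in K^N}\max_i\|x_i-F(\bar\theta)\|\Big)^{1/n}.$$

A scheme is *regular* if, for all $N$ and $q$, the $C^q(K^N)$ norm of the map from data to outputs is at most $e^{o(n)}$, uniformly in $P\in\mathcal P_N$. In words, it does not amplify perturbations of the data exponentially. Some restriction is needed, since at fixed $N$ exact rank tests on Hankel matrices yield averages in finite time [19].

Let $\rho^*(F)$ be the infimum of the rates of regular schemes, and define
$$\operatorname{cost}(F):=\frac{\log r}{\log\rho^*(F)} .$$
A single average has $\rho^*=r$ (the case $m=1$ of Theorem 7). Thus $\operatorname{cost}(F)$ measures communication in units of one optimally accelerated average.

Bold letters denote stacks of local quantities, and $\operatorname{dis}(\boldsymbol v):=\|(I-J)\boldsymbol v\|$ is their disagreement in Euclidean norm. Local maps and matrices act agent by agent. The matrices $L$ and $J$ act on the agent index, so they commute with any local matrix that is common to all agents. Applying $L$ to a stack of $p$-vectors takes $p$ rounds. Unless stated otherwise, constants may depend on $N$, $\sigma$ and the problem, but not on $P$, $n$, the degree $k$ or the iteration index $j$.

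We use two polynomial filters. With $T_k$ the Chebyshev polynomial of degree $k\ge1$, let
$$C_k(\ell):=\frac{T_k((1-\ell)/\sigma)}{T_k(1/\sigma)},\qquad \alpha_k:=-C_k'(0),\qquad R_k(\ell):=\frac{1-(1+\alpha_k\ell)C_k(\ell)}{\ell^2}.$$
The last numerator has a double zero at $0$, so $R_k$ is a polynomial of degree $k-1$.

**Lemma 1** Let $\varepsilon_k:=2(1+2\alpha_k)r^k$. Then $\varepsilon_k=O(kr^k)$ and, for $P\in\mathcal P_N$,
$$JC_k(L)=J,\qquad\|C_k(L)\|\le1,\qquad\|C_k(L)-J\|\le2r^k,$$
$$\|L^2R_k(L)-(I-J)\|\le\varepsilon_k,\qquad\|LR_k(L)\|\le\frac{1+\varepsilon_k}{1-\sigma},\qquad\|R_k(L)\|=O(k^2).$$

*Proof.* The nonzero eigenvalues of $L$ lie in $[1-\sigma,1+\sigma]$, where $|C_k|\le1/T_k(1/\sigma)=2/(r^k+r^{-k})$. Differentiating $T_k(\cosh a)=\cosh ka$ gives $0<\alpha_k\le k/\sqrt{1-\sigma^2}$. This proves everything except the bound on $R_k(0)=\alpha_k^2-C_k''(0)/2$. Since $C_k(\ell)=\prod_j(1-\ell/\ell_j)$ with all $\ell_j>0$, we have $0\le C_k''(0)\le\alpha_k^2$. ∎

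## III. Newton-Raphson consensus with a single consensus variable

In this section the local costs $\psi_i:\mathbb R^d\to\mathbb R$ have $H$-Lipschitz Hessians and satisfy $\mu I\preceq\nabla^2\psi_i\preceq\beta I$ with $\mu>0$. The minimizer of their sum is $x^*$. Algorithm 1 keeps the tracking structure of [1], [2], with two changes. The consensus on the curvatures stops after the initialization, and the consensus on the numerators is replaced by the last term of line 5.

**Algorithm 1** Single-variable Newton-Raphson consensus

*(parameters)*

1. degree $k$, starting points $x_i(0)$

*(initialization: $kd(d+3)$ rounds)*

2. $A_i:=\nabla^2\psi_i(x_i(0))$, $\quad g_i(x):=A_ix-\nabla\psi_i(x)$
3. $(Z_1,\dots,Z_N):=C_{2k}(L)(A_1,\dots,A_N)$, $\quad Z:=\operatorname{diag}[Z_1,\dots,Z_N]$
4. $\boldsymbol y(1):=C_{2k}(L)\,\boldsymbol g(\boldsymbol x(0))$, $\quad\boldsymbol x(1):=Z^{-1}\boldsymbol y(1)$

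*(main loop, $j=1,2,\dots$: $d(k+1)$ rounds per iteration)*

5. $\boldsymbol y(j+1)=\boldsymbol y(j)+\boldsymbol g(\boldsymbol x(j))-\boldsymbol g(\boldsymbol x(j-1))-L\,Z\,R_k(L)\,L\,\boldsymbol x(j)$
6. $\boldsymbol x(j+1)=Z^{-1}\boldsymbol y(j+1)$

The ideal correction in line 5 would be $\bar A(I-J)\boldsymbol x$, with $\bar A:=\frac1N\sum_iA_i$, but the agents hold different approximations $Z_i$ of $\bar A$. Placing $Z$ between two Laplacians makes this harmless: the right one annihilates consensus vectors, and the left one conserves $\sum_iy_i$. Putting an accurate approximation of $I-J$ on each side would double the communication. The filter $R_k$ instead inverts both Laplacians in one pass.

Write $Z_i=\bar A+\Delta_i$. By Lemma 1, $\sum_i\Delta_i=0$ and
$$\zeta:=\max_i\|\Delta_i\|\le2r^{2k}\Big(\sum_i\|A_i-\bar A\|_F^2\Big)^{1/2}=O(r^{2k}).$$
Hence $\|Z^{-1}\|\le2/\mu$ for large $k$. Let $\boldsymbol x^*$ be the stack of $N$ copies of $x^*$, and set
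$$\boldsymbol e(j):=\boldsymbol x(j)-\boldsymbol x^*,\qquad\boldsymbol w(j):=\boldsymbol g(\boldsymbol x(j))-\boldsymbol g(\boldsymbol x^*).$$
Since $\|Dg_i(x)\|\le H\|x-x_i(0)\|$,
$$\|\boldsymbol w(j)\|\le H\big(\|\boldsymbol e(0)\|+\|\boldsymbol e(j)\|\big)\|\boldsymbol e(j)\|.\tag{1}$$

Lines 4 and 5 give $J\boldsymbol y(j)=J\boldsymbol g(\boldsymbol x(j-1))$. The optimality of $x^*$ gives $JZ\boldsymbol x^*=J\boldsymbol g(\boldsymbol x^*)$. Therefore $JZ\boldsymbol e(j)=J\boldsymbol w(j-1)$, and line 5 becomes
$$\begin{aligned}Z\boldsymbol e(j+1)={}&\Big[\bar A\big(I-J-L^2R_k(L)\big)+(I-J)\Delta-L\Delta R_k(L)L\Big]\boldsymbol e(j)\\&+\boldsymbol w(j)-(I-J)\boldsymbol w(j-1).\end{aligned}\tag{2}$$
By Lemma 1 the bracket has norm $O(kr^k)$.

Assume now that $\|\boldsymbol e(0)\|\le r^{2k}$. We have $Z\boldsymbol e(1)=C_{2k}(L)\big(\boldsymbol w(0)-\nabla\boldsymbol\psi(\boldsymbol x^*)\big)$, and the gradients $\nabla\psi_i(x^*)$ sum to zero. So $\|\boldsymbol e(1)\|\le c_1r^{2k}$ for some $c_1\ge1$. As long as $\|\boldsymbol e(j-1)\|$ and $\|\boldsymbol e(j)\|$ are at most $c_1r^{2k}$, (1) and (2) give
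$$\|\boldsymbol e(j+1)\|\le c_2kr^k\|\boldsymbol e(j)\|+c_2r^{2k}\|\boldsymbol e(j-1)\|$$
for some $c_2\ge1$. Let $\chi:=2c_2kr^k$, which is less than $1$ for large $k$. Since $c_2kr^k\chi+c_2r^{2k}\le\chi^2$, induction yields $\|\boldsymbol e(j)\|\le c_1r^{2k}\chi^{j-1}$. For large $k$ this is at most $\chi^j$.

For quadratic costs the $g_i$ are constant and $\boldsymbol x(0)$ has no effect on later iterates, so the assumption on $\boldsymbol e(0)$ is unnecessary. For general costs it is enforced by standard dual ascent:
$$x_i=(\nabla\psi_i)^{-1}(u_i),\qquad\boldsymbol u\leftarrow\boldsymbol u-\tfrac\mu2L\boldsymbol x,\qquad\text{starting from }\boldsymbol u=\boldsymbol 0 .$$
With $\boldsymbol u=L^{1/2}\boldsymbol v$, this is gradient descent in $\boldsymbol v$ on the sum of the convex conjugates $\psi_i^*(u_i)$. On the range of $L$ that function is $(1-\sigma)/\beta$-strongly convex and $2/\mu$-smooth. Hence $\boldsymbol x\to\boldsymbol x^*$ at rate $1-\mu(1-\sigma)/(2\beta)$. After $O(k)$ steps, a number determined by $k,\mu,\beta,\sigma$, the error is $O(r^{3k})$, which is below $r^{2k}$ for large $k$.

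Finally, a budget of $n$ rounds with $k=\lceil\sqrt n\rceil$ allows $j=n/(dk)-O(1)$ iterations. We have proved the following.

**Theorem 2** Under the assumptions of this section there is a constant $c$ such that, for all large $k$ and all $P\in\mathcal P_N$, Algorithm 1 satisfies
$$\|\boldsymbol x(j)-\boldsymbol x^*\|\le(ckr^k)^j,\qquad j\ge1 .$$
For quadratic costs this holds from any starting point, and for general costs after $O(k)$ steps of dual ascent. With $k=\lceil\sqrt n\rceil$, the error after $n$ transmitted scalars per agent, initialization included, is at most
$$r^{n/d}\,e^{O(\sqrt n\log n)} .$$

In the scalar quadratic setting of [1], the rate per scalar is thus $r$. Newton-Raphson consensus has rate $\sqrt\sigma$ per scalar, or $\sqrt r$ if both its averages are accelerated. In this setting, whenever $\zeta<\bar a$, (2) bounds the contraction factor of one iteration by
$$\frac{1}{\bar a-\zeta}\Big(\bar a\,\varepsilon_k+\zeta+\zeta\,\frac{1+\sigma}{1-\sigma}(1+\varepsilon_k)\Big),\qquad\zeta\le2r^{2k}\operatorname{dis}(\boldsymbol a).$$
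The network size and the spread of the curvatures therefore affect the required $k$ only logarithmically.

## IV. General functions of averages

We now return to a general $F$. Its *curvature rank* at $\theta$ is the rank of the quadratic form $\nabla^2F_1(\theta)$ restricted to $\ker DF(\theta)$, where $F_1$ is the first component of $F$. For $d=1$ it is the number of nonzero principal curvatures of the level set through $\theta$.

The analysis has two parts: 1) a lower bound, obtained by attaching to each protocol a polynomial of degree at most $2n$; 2) an upper bound, obtained by extending line 5 of Algorithm 1 to nonlinear maps.

### A. Lower bound

Fix an interior point $\theta^\circ$ of $K$, with curvature rank $\kappa$, and a protocol with $n\ge1$ rounds. Consider two agents with
$$L=\frac\ell2\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\qquad\ell\in[1-\sigma,1+\sigma],\tag{3}$$
so that $P\in\mathcal P_2$. Give them the data $\theta^\circ+\tau\xi$ and $\theta^\circ-\tau\xi$. The target $F(\theta^\circ)$ does not depend on $\tau$. Moreover $u_2=-u_1$ and
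$$u_1(t)=\frac\ell2\Big[f_t\big(\theta^\circ+\tau\xi,u_1(1),\dots\big)-f_t\big(\theta^\circ-\tau\xi,-u_1(1),\dots\big)\Big].$$

By induction, each $u_1(t)$ is an odd function of $\tau$. The vector $\dot u\in\mathbb R^n$ of their derivatives at $\tau=0$ satisfies $\dot u=\ell(U\xi+\Gamma\dot u)$. Here $U$ and $\Gamma$ collect the partial derivatives of the $f_t$ at $(\theta^\circ,0)$. They do not depend on $\ell$, and $\Gamma$ is strictly lower triangular. The argument of $\varphi$ at agent 1 is therefore
$$(\theta^\circ,0)+\tau V(\ell)\xi+O(\tau^3),\qquad V(\ell):=\begin{bmatrix}I_m\\ \ell(I-\ell\Gamma)^{-1}U\end{bmatrix}.\tag{4}$$

Let $p:=d+\kappa$. Choose $\Xi=[\Xi_1\ \Xi_2]\in\mathbb R^{m\times p}$ such that, at $\theta^\circ$, we have $DF\,\Xi_2=0$, and the $d\times d$ matrix $DF\,\Xi_1$ and the $\kappa\times\kappa$ matrix $\Xi_2^T\nabla^2F_1\Xi_2$ are invertible. Then the bordered Hessian
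$$M_F:=\begin{bmatrix}0&DF\,\Xi\\(DF\,\Xi)^T&\Xi^T\nabla^2F_1\,\Xi\end{bmatrix}$$
has size $2d+\kappa$ and determinant $\pm\det(DF\,\Xi_1)^2\det(\Xi_2^T\nabla^2F_1\Xi_2)\ne0$. Its counterpart for the protocol is
$$M(\ell):=\begin{bmatrix}I_d&0\\0&V(\ell)\Xi\end{bmatrix}^T\begin{bmatrix}0&D\varphi\\D\varphi^T&\nabla^2\varphi_1\end{bmatrix}\begin{bmatrix}I_d&0\\0&V(\ell)\Xi\end{bmatrix},$$
where the derivatives of $\varphi$ are taken at $(\theta^\circ,0)$. A single entry of $M(\ell)$ can have degree $2n$. The key fact is that the determinant obeys the same bound.

**Lemma 3** $\det M(\ell)$ is a polynomial of degree at most $2n$.

*Proof.* By the Cauchy-Binet formula, $\det M(\ell)$ is a quadratic form, with constant coefficients, in the $p\times p$ minors of $V(\ell)\Xi$. Each minor has the form $\det\big(Y_0+\ell\,Y_1(I-\ell\Gamma)^{-1}U\Xi\big)$ with constant matrices $Y_0,Y_1$. Since $\det(I-\ell\Gamma)=1$, the Schur complement formula shows that it equals
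$$\det\begin{bmatrix}I-\ell\Gamma&-\ell U\Xi\\Y_1&Y_0\end{bmatrix}.$$
Only the first $n$ rows depend on $\ell$, and each does so affinely. Every minor thus has degree at most $n$. ∎

Let $\ell_j:=1-\sigma\cos(j\pi/2n)$ for $j=0,\dots,2n$. Consider the error $x_1-F(\bar\theta)$ of agent 1 as a function of $(\theta_1,\theta_2)$. Let $\delta$ be the largest modulus of its first and second partial derivatives at $(\theta^\circ,\theta^\circ)$, over the networks (3) with $\ell\in\{\ell_0,\dots,\ell_{2n}\}$. In the next two estimates the constants depend only on $F$ and $\theta^\circ$.

- By (4), the first derivative of the error in the direction $(\xi,-\xi)$ is $D\varphi\,V(\ell)\xi$. The second derivative of its first component is $\xi^TV(\ell)^T\nabla^2\varphi_1V(\ell)\xi$. Hence $\|M(\ell_j)\|=O(\delta)$ for every $j$.
- If $\theta_1=\theta_2=\theta$, then all $u_i(t)$ vanish and the error is $\varphi(\theta,0)-F(\theta)$. Hence $\|M(0)-M_F\|=O(\delta)$.

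We use the extremal property of Chebyshev polynomials [20]: a real polynomial of degree at most $2n$, bounded by $1$ in modulus at the points $\cos(j\pi/2n)$, is bounded by $T_{2n}(z)$ in modulus at every $z\ge1$. If $\delta$ is below a threshold depending only on $F$ and $\theta^\circ$, it follows that
$$\tfrac12|\det M_F|\le|\det M(0)|\le T_{2n}(1/\sigma)\max_j|\det M(\ell_j)|\le r^{-2n}\,O(\delta^{2d+\kappa}).$$
So, whether or not $\delta$ is below the threshold,
$$\delta\ge c\,r^{2n/(2d+\kappa)},\qquad c=c(F,\theta^\circ)>0.\tag{5}$$

It remains to pass from derivatives to errors. Take a regular scheme of rate $\rho<1$, and fix $\rho'\in(\rho,1)$ and $q\ge3$. For large $n$, on the ball of small radius $\tau$ around $(\theta^\circ,\theta^\circ)$, the Taylor polynomial of degree $q-1$ of the error is bounded by $\rho'^{\,n}+\tau^qe^{o(n)}$. All norms on polynomials of this degree are equivalent, so rescaling to the unit ball gives
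$$\delta=O\big(\tau^{-2}(\rho'^{\,n}+\tau^qe^{o(n)})\big).$$
The choice $\tau=\rho'^{\,n/q}$ and (5) yield $\rho'^{\,1-2/q}\ge r^{2/(2d+\kappa)}$. Letting $q\to\infty$ and $\rho'\downarrow\rho$ we obtain the following.

**Theorem 4** Let $F$ have curvature rank $\kappa$ at an interior point $\theta^\circ$ of $K$. Then every protocol with $n$ rounds satisfies (5), and every regular scheme has rate at least $r^{2/(2d+\kappa)}$. That is,
$$\operatorname{cost}(F)\ge d+\frac\kappa2 .$$

The derivative bound (5) persists when the agents know $P$, if the network is large enough. Indeed, the Kronecker product of the $2n+1$ two-agent consensus matrices used above belongs to $\mathcal P_N$ with $N=2^{2n+1}$. On data that depend only on the $j$-th factor, it reproduces the run with $\ell=\ell_j$.

### B. A protocol that attains the bound

Let $G:\Omega\to\mathbb R^{m'}$ be smooth, with $DG$ of constant rank $p\ge1$. Vector bundles over a convex set are trivial, so there is a smooth $B(\theta)\in\mathbb R^{p\times m'}$ whose rows form an orthonormal basis of the range of $DG(\theta)$. Let $E(\theta)$ be a smooth right inverse of $B\,DG$, for example its pseudoinverse. Then
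$$DG\,E\,B=B^TB,\tag{6}$$
which is the orthogonal projector onto the range of $DG$.

We multiply all local maps by a smooth cutoff that equals $1$ near $K$ and has compact support in $\Omega$. We then define the *stage*
$$\mathcal S_G(\boldsymbol\theta):=\boldsymbol\theta-L\,E(\boldsymbol\theta)\,R_k(L)\,B(\boldsymbol\theta)\,L\,G(\boldsymbol\theta).\tag{7}$$
A stage conserves $\bar\theta$ exactly. It takes $m'+p(k-1)+m$ rounds, because only $p$ scalars pass through the long filter.

**Lemma 5** Given $c_0$, there is $c$ such that the following holds for all large $k$. If $\boldsymbol\theta(0)$ has mean in $K$, $\operatorname{dis}\boldsymbol\theta(0)\le c_0r^k$ and $\boldsymbol\theta(j+1)=\mathcal S_G(\boldsymbol\theta(j))$, then for all $j$
$$\operatorname{dis}G(\boldsymbol\theta(j))\le(ck^2r^k)^j\operatorname{dis}G(\boldsymbol\theta(0)),\qquad\|\boldsymbol\theta(j)-\boldsymbol\theta(0)\|\le c\operatorname{dis}G(\boldsymbol\theta(0)).$$

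*Proof.* Consider one stage $\boldsymbol\theta^+=\mathcal S_G(\boldsymbol\theta)$. Put $\eta:=\operatorname{dis}\boldsymbol\theta$, $\boldsymbol v:=(I-J)G(\boldsymbol\theta)$ and $\gamma:=\|\boldsymbol v\|=O(\eta)$. Assume that $k^2\eta$ is below a small constant. All estimates take place near $\bar\theta$, and they are uniform in $\bar\theta$ because finitely many charts cover $K$.

Let $\bar E,\bar B$ be the values of $E,B$ at $\bar\theta$. They commute with $L$, and $LG(\boldsymbol\theta)=L\boldsymbol v$. Lemma 1 then gives
$$\boldsymbol\theta^+-\boldsymbol\theta=-\bar E\bar B\boldsymbol v+O\big((\varepsilon_k+k^2\eta)\gamma\big)=O(\gamma).\tag{8}$$
By Taylor's formula and (6),
$$(I-J)G(\boldsymbol\theta^+)=(I-\bar B^T\bar B)\boldsymbol v+O\big((\varepsilon_k+k^2\eta)\gamma\big).$$

By the constant rank theorem, the points $G(\theta_i)$ lie on a smooth $p$-dimensional submanifold, within $O(\eta)$ of $G(\bar\theta)$. The projector onto its tangent space at $G(\bar\theta)$ is $\bar B^T\bar B$. Each chord $G(\theta_i)-G(\theta_{i'})$ has length at most $2\gamma$ and makes an angle $O(\eta)$ with this space. Each $v_i$ is an average of such chords, so $(I-\bar B^T\bar B)\boldsymbol v=O(\eta\gamma)$. Thus
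$$\operatorname{dis}G(\boldsymbol\theta^+)=O(\varepsilon_k+k^2\eta)\,\gamma.\tag{9}$$

Now argue by induction on $j$. As long as $\gamma$ has at least halved at each stage, (8) bounds the total displacement by $O(\operatorname{dis}G(\boldsymbol\theta(0)))=O(r^k)$, uniformly in $j$. Then $\eta=O(r^k)$, so (9) applies with a factor $O(k^2r^k)$. For large $k$ this factor is at most $1/2$, which closes the induction. ∎

For the rest of this subsection $F$ is scalar, with constant curvature rank $\kappa$ on $\Omega$. Equalizing the values $F(\theta_i)$ is not enough, because the mean of points on a curved level set leaves that set. We also equalize the normals, and take
$$G:=(F,\nu),\qquad\nu:=\nabla F/\|\nabla F\| .$$
Since $D\nu=(I-\nu\nu^T)\nabla^2F/\|\nabla F\|$, the kernel of $DG$ is the null space of the form $\nabla^2F$ restricted to $\ker DF$. So $DG$ has constant rank $p=\kappa+1$. The next lemma shows that the normals need only square-root accuracy.

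**Lemma 6** If $\bar\theta\in K$ and $\operatorname{dis}\boldsymbol\theta$ is small enough, then
$$\max_i|F(\theta_i)-F(\bar\theta)|\le2\operatorname{dis}F(\boldsymbol\theta)+O\big((\operatorname{dis}G(\boldsymbol\theta))^2\big).$$

*Proof.* Again it suffices to work in one of finitely many charts. Locally, $F$ and suitable $\kappa$ components of $\nu$ form a submersion $\pi$ into $\mathbb R^p$, with $\pi_1=F$, connected fibers and $\ker D\pi=\ker DG$. The differentials of $\nu$ and of $\nu^T\theta$ vanish on this kernel, the latter because it equals $\theta^TD\nu+DF/\|\nabla F\|$. Hence $\nu=\hat\nu\circ\pi$ and $\nu^T\theta=\hat h\circ\pi$ for smooth $\hat\nu,\hat h$. Define
$$\Phi(w,\theta):=\hat\nu(w)^T\theta-\hat h(w).$$

This function is affine in $\theta$, and $\Phi(\pi(\theta),\theta)=0$. Differentiating this identity gives $\partial_w\Phi\,D\pi=-\nu^T=-D\pi_1/\|\nabla F\|$. As $D\pi$ is onto,
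$$\partial_w\Phi(\pi(\theta),\theta)=-\frac{(1,0,\dots,0)}{\|\nabla F(\theta)\|}.\tag{10}$$

The map $\Psi:=(\Phi,\partial_{w_2}\Phi,\dots,\partial_{w_p}\Phi)$ is thus affine in $\theta$ and vanishes when $w=\pi(\theta)$. The rows of $\partial_\theta\Psi$ are $\hat\nu,\partial_{w_2}\hat\nu,\dots,\partial_{w_p}\hat\nu$. The last $\kappa$ rows are orthogonal to the unit vector $\hat\nu$. They are also independent, because $w_2,\dots,w_p$ are components of $\hat\nu(w)$. So $\partial_\theta\Psi$ has rank $p$, and the identity $\partial_w\Psi\,D\pi=-\partial_\theta\Psi$ shows that $\partial_w\Psi(\pi(\theta),\theta)$ is invertible.

Let $\gamma:=\operatorname{dis}G(\boldsymbol\theta)$, $w^i:=\pi(\theta_i)$ and $\bar w:=\pi(\bar\theta)$. Since $\|w^i-w^1\|\le2\gamma$,
$$\Psi(w^1,\bar\theta)=\frac1N\sum_i\Psi(w^1,\theta_i)=O(\gamma).$$
Also $\Psi(\bar w,\bar\theta)=0$, and $w^1$ is close to $\bar w$. The invertibility of $\partial_w\Psi$ gives $w^1-\bar w=O(\gamma)$, and hence $w^i-\bar w=O(\gamma)$ for all $i$.

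Finally, expand $\Phi(\cdot,\theta_i)$ around $w^i$ and use (10):
$$0=\Phi(\bar w,\bar\theta)=\frac1N\sum_i\Phi(\bar w,\theta_i)=\frac1N\sum_i\frac{F(\theta_i)-F(\bar\theta)}{\|\nabla F(\theta_i)\|}+O(\gamma^2).$$
A convex combination of the $F(\theta_i)$ is therefore within $O(\gamma^2)$ of $F(\bar\theta)$, and the claim follows. ∎

**Algorithm 2** Computation of a scalar function of averages in $n$ rounds

*(parameters, for large $n$)*

1. $k:=\lceil\sqrt n\rceil$, $\quad j^*:=\big\lfloor(n-mk)/((\kappa+2)k+3m)\big\rfloor$

*(initialization)*

2. $\boldsymbol\theta\leftarrow C_k(L)\boldsymbol\theta$

*(main loops)*

3. repeat $j^*$ times: $\boldsymbol\theta\leftarrow\mathcal S_G(\boldsymbol\theta)$
4. repeat $j^*$ times: $\boldsymbol\theta\leftarrow\mathcal S_F(\boldsymbol\theta)$
5. output $x_i=F(\theta_i)$

### C. Convergence rate analysis

Line 2 takes $mk$ rounds. One stage of line 3 and one of line 4 together take at most $(\kappa+2)k+3m$ rounds. The budget is therefore respected, and $j^*k=n/(\kappa+2)-O(\sqrt n)$.

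Every line conserves $\bar\theta$, and after line 2 we have $\operatorname{dis}\boldsymbol\theta=O(r^k)$. Let $\chi=ck^2r^k$, with $c$ large enough for both uses of Lemma 5 below. After line 3,
$$\operatorname{dis}F(\boldsymbol\theta)\le\operatorname{dis}G(\boldsymbol\theta)=O(\chi^{j^*}),\qquad\operatorname{dis}\boldsymbol\theta=O(r^k).$$
Lemma 5, applied to $F$, shows that line 4 reduces $\operatorname{dis}F(\boldsymbol\theta)$ to $O(\chi^{2j^*})$. It also shows that line 4 moves $\boldsymbol\theta$ by $O(\chi^{j^*})$, so $\operatorname{dis}G(\boldsymbol\theta)$ remains $O(\chi^{j^*})$. By Lemma 6 the output error is
$$O(\chi^{2j^*})=r^{2n/(\kappa+2)}\,e^{O(\sqrt n\log n)} .$$

To check regularity, fix $q$. Because of the cutoffs, the output is bounded. It is a composition of $O(\sqrt n)$ maps whose derivatives of orders $1,\dots,q$ are $O(k^2)$ everywhere. For a partial composition $\Theta$, consider the quantity
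$$\max\Big\{1,\ \max_{1\le h\le q}\|D^h\Theta\|_\infty^{1/h}\Big\}.$$
By Faà di Bruno's formula, composing with one more map multiplies it by at most $O(k^2)$. The $C^q$ norm of the output is thus $e^{O(\sqrt n\log n)}$. Together with Theorem 4, this proves the following.

**Theorem 7** Let $F:\Omega\to\mathbb R$ be smooth, without critical points, and of constant curvature rank $\kappa$. Then the optimal rate of regular schemes is $r^{2/(\kappa+2)}$, and Algorithm 2 attains it. Equivalently, for every $\sigma\in(0,1)$ and every number $m$ of averages,
$$\operatorname{cost}(F)=1+\frac\kappa2 .$$

We apply these results to the quadratic costs $\psi_i(x)=\frac12x^TA_ix-y_i^Tx+\omega_i$, with $\theta=(A,y,\omega)$ and $\Omega=\{A\succ0\}$.

For the minimizer $x^*=A^{-1}y$, Theorem 4 gives a cost of at least $d$, and Theorem 2 attains it. The resulting scheme is regular. Indeed, on quadratics an iteration of Algorithm 1 is the stage (7) with $G=A^{-1}y$, $B=I$ and $Ev=(0,Av,0)$. The pairs $(Z_i,y_i(j))$ stay within $O(r^{2k})$ of their mean, so cutoffs in $(A,y)$ are inactive for large $n$, and the argument above applies.

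For scalar quantities we compute $\kappa$ along a line with direction $(\dot A,\dot y,\dot\omega)$. Along it, $A\dot x^*=\dot y-\dot Ax^*$ and $A\ddot x^*=-2\dot A\dot x^*$.

- The minimum value $\omega-\frac12y^TA^{-1}y$ has second derivative $-\dot x^{*T}A\dot x^*$. Tangency to the level set only fixes $\dot\omega$, so $\kappa=d$.
- A coordinate $e^Tx^*$ has second derivative $-2(\dot AA^{-1}e)^T\dot x^*$. On the tangent space, $\dot AA^{-1}e\in\mathbb R^d$ and $\dot x^*\in e^\perp$ vary freely and independently, so $\kappa=2(d-1)$.

The ranks in the last three rows below are immediate.

**Corollary 8** For regular schemes, with local data ranging over a compact convex set with nonempty interior, the costs are as follows.

| Quantity | Averages in its formula | $\kappa$ | Exact cost |
|---|---|---|---|
| Minimizer of scalar quadratics (a ratio) | $2$ | $0$ | $1$ |
| Minimizer of quadratics on $\mathbb R^d$ | $d(d+3)/2$ | $0$ | $d$ |
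| One coordinate of that minimizer | $d(d+3)/2$ | $2d-2$ | $d$ |
| Minimum value of quadratics on $\mathbb R^d$ | $(d+1)(d+2)/2$ | $d$ | $1+d/2$ |
| Product of two positive averages | $2$ | $1$ | $3/2$ |
| Variance, $F(u,v)=v-u^2$ | $2$ | $1$ | $3/2$ |
| Covariance, $F(u,v,w)=w-uv$ | $3$ | $2$ | $2$ |

In the last two rows each agent holds the moments of its own batch of samples, so that these can vary independently. Observe that one coordinate of the minimizer is as expensive as the whole vector. The minimum value is more expensive than the minimizer for $d=1$, and cheaper for $d\ge3$.

## V. Conclusions and future works

On static symmetric networks, the second consensus of Newton-Raphson consensus can be confined to a vanishing fraction of the communication. The rate per transmitted scalar then does not depend on the curvatures of the local costs, and no regular scheme improves on it. For scalar functions of constant curvature rank, the cost is one average for the value plus half an average for each curved direction of the level sets.

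These statements are asymptotic, and the factor $e^{O(\sqrt n\log n)}$ can be significant at moderate accuracy. We have not determined its best order, nor the cost of functions whose curvature rank varies, nor that of general vector-valued functions. Time-varying networks also remain open, since the filter $R_k$ relies on meeting the same matrix $L$ in every round.
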